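# What a Rank-One Tensor Approximation Reveals About Its Missing Entries

Claude

*Autonomous unpublished manuscript*

**Résumé** – Un signal de rang 1 est estimé à partir de $M$ entrées, tirées au hasard, d'un tenseur bruité dont les dimensions sont d'ordre $N$. Nous déterminons, en variation totale, la loi du masque sachant l'estimateur. Quel que soit l'ordre du tenseur, le passage de l'indépendance à la dépendance a lieu pour $M\asymp N^2$.

**Abstract** – A rank-one signal is estimated from $M$ random entries of a noisy tensor whose dimensions are of order $N$. We ask what the estimate says about the positions of these entries. We find the conditional law of the mask given the whole estimate, up to a vanishing error in total variation. For every tensor order, the transition from independence to dependence occurs at $M\asymp N^2$, and we compute its exact profile. In particular, when a fixed portion of the entries is deleted, the estimate forgets the mask of a tensor but remembers that of a matrix.

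## 1 Introduction

A tensor that is too large to be stored can be *punctured*: each entry is kept with probability $\varepsilon$ and otherwise replaced by zero. Lebeau [1] predicts that, for rank-one approximation, puncturing amounts to multiplying the signal strength by $\sqrt\varepsilon$. The derivation uses an unproved heuristic, that the estimate is asymptotically independent of the mask, as a device for computing expectations. We take this idea literally and ask: **what does the estimate reveal about the mask?** Given all the coordinates of the estimate and a candidate mask, can any test tell whether that mask was the one used?

Let $d\ge2$ and $N=n_1+\dots+n_d$, with $c_\ell=n_\ell/N>0$ fixed as $N\to\infty$. The data is $\mathcal T=\beta\xi+N^{-1/2}\mathcal N$, where $\xi=x_1\otimes\dots\otimes x_d$, the $x_\ell\in\mathbb R^{n_\ell}$ are deterministic unit vectors and $\mathcal N$ has i.i.d. standard Gaussian entries. The mask $\mathcal B$ is independent of $\mathcal N$ and has i.i.d. Bernoulli$(\varepsilon)$ entries, where $\varepsilon$ may depend on $N$. On average, $M=\varepsilon n_1\cdots n_d$ entries are stored. We assume throughout that, for some constant $C_0$,
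$$\lambda:=\sqrt\varepsilon\,\beta\ \text{ is fixed},\qquad \lambda>\lambda_s,\qquad \|x_\ell\|_\infty\le\frac{\log N}{\sqrt N},\qquad M\ge\frac{N^2}{(\log N)^{C_0}}.\tag{1}$$
Here $\lambda_s$ is the threshold of [1, 2] at which an informative critical point of the approximation problem appears. As in [1], this point is our estimator $X^\star$ (Section 2.1).

Theorem 1 answers the question. Up to $o(1)$ in total variation, the entries of the mask are independent given $X^\star$, with
$$\mathbb P(\mathcal B_e=1\mid X^\star)=\varepsilon+(1-\varepsilon)N^{1-d}K_e(X^\star),\tag{2}$$
where $K_e$ is an explicit polynomial in the $d$ coordinates of the estimate that meet the entry $e$. Theorem 2 deduces that the distance of $(\mathcal B,X^\star)$ from independence is $\operatorname{erf}(\tau/\sqrt8)+o(1)$, where $\tau^2$ is an explicit multiple of $(1-\varepsilon)N^2/M$. For fixed $\varepsilon<1$, the independence conjectured in [1] thus holds in total variation when $d\ge3$, and fails in this sense when $d=2$.

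The unpunctured model is studied in [2, 3, 4]. Beyond Gaussian noise, Sawhney and Sellke [5] prove universality of the optimal value, and Zou and Reeves [6] that of the free energy in tensor estimation. Norms of sparse tensors are known up to constants [7, 8]. Entrywise limit laws of singular vectors are obtained by Agterberg and Zhang [9] for tensors with a diverging signal strength, and by Chen and Kunisky [10] for spiked matrices. These results concern scalar statistics or a few coordinates at a time. To our knowledge, the joint law of the mask and the whole estimate has not been determined before, even for matrices.

Our starting point is that the model is Gaussian given the mask. The Kac–Rice formula, used in [4] to count critical points, then expresses the density of $X^\star$ through the determinant of a random matrix. We follow this density while the mask is revealed one entry at a time, as in Lindeberg's method.

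**Notations.** Entries are indexed by $e=(i_1,\dots,i_d)$, and $1_e$ is the corresponding basis tensor. For $u=(u_1,\dots,u_d)$ we write $U=u_1\otimes\dots\otimes u_d$ and $Z(u)=\langle Z,U\rangle$. For $S\subset[d]$, $Z(h_S,u)$ is the contraction on $h_\ell$ for $\ell\in S$ and on $u_\ell$ otherwise. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for operators. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|Z\|_{\rm inj}$ is the maximum of $Z(u)$ over unit vectors. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le(\log N)^Cb$. The small constant $\kappa>0$ may change from line to line. An event holds *w.o.p.* if it fails with probability at most $\exp(-N^\kappa)$.

## 2 Associated Random Matrix Model

### 2.1 The Informative Critical Point

For $\vartheta>0$, let $z_\ell>0$ solve $1/z_\ell-c_\ell z_\ell=\vartheta$ and set
$$s_\ell=\sqrt{c_\ell}\,z_\ell,\qquad q_\ell=\sqrt{1-s_\ell^2}=\sqrt{\vartheta z_\ell},\qquad \chi=\sum_\ell\frac{s_\ell^2}{1+s_\ell^2}.$$
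As $\vartheta$ grows, $\chi$ decreases from $d/2$ to $0$. We keep the half-line on which $\chi<1$. The function $t=\vartheta+\sum c_\ell z_\ell$ has derivative $1-\chi$, and $\log(\vartheta/\prod q_\ell)$ has derivative $(1-\chi)/\vartheta$. Hence $t$ and $\vartheta/\prod q_\ell$ increase to infinity from limits that we call $\sigma_s$ and $\lambda_s$. As functions of $t>\sigma_s$, the $z_\ell$ satisfy
$$\frac1{z_\ell(t)}+\sum_{k\ne\ell}c_kz_k(t)=t.\tag{3}$$

From now on, $\vartheta,z_\ell,s_\ell,q_\ell,\chi$ without argument refer to the solution of $\vartheta=\lambda\prod q_\ell$, and $\sigma_\infty=\vartheta+\sum c_\ell z_\ell$. With $m_\ell=-c_\ell z_\ell$, these are the equations of [1, 2] for an unpunctured tensor of strength $\lambda$.

The function
$$\phi(q')=\lambda\prod_\ell q'_\ell+\sum_\ell\sqrt{c_\ell(1-q_\ell'^2)}$$
is critical at $q$, with value $\sigma_\infty$. Its Hessian there, in the variables $\log q'_\ell$, is $\vartheta[\mathbf{11}^\top-\operatorname{diag}(1+s_\ell^{-2})]$. This is negative definite because $\chi<1$.

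**Definition 1.** Fix a small enough $\delta>0$, depending only on $\lambda$ and the $c_\ell$. Let $\mathcal C$ be the set of $d$-tuples of unit vectors with $|\langle x_\ell,u_\ell\rangle-q_\ell|\le\delta$ for all $\ell$. Let $\mathcal C^\flat$ be its subset where $\|u_\ell\|_\infty\le N^{-1/2}\log N$ for all $\ell$. With $Y=\varepsilon^{-1/2}\,\mathcal T\odot\mathcal B$, the estimator is
$$X^\star=(\sigma^\star,u^\star),\qquad u^\star\in\operatorname*{argmax}_{u\in\mathcal C^\flat}Y(u),\qquad\sigma^\star=Y(u^\star).$$
We denote by $\nu$ its law without puncturing, that is, for $\varepsilon=1$ and $\beta=\lambda$.

The constraints only select the critical point. We show that they are inactive with probability tending to one, and Proposition 5 gives conditions under which $X^\star$ is the global optimum.

We will use the inequality $1-\prod r_\ell\le\sum(1-r_\ell)$ on $[-1,1]^d$. For unit vectors it gives
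$$\|U'-U''\|^2\le\sum_\ell\|u'_\ell-u''_\ell\|^2.\tag{4}$$

### 2.2 Conditioning on First-Order Optimality

A *profile* is a tensor $b$ with nonnegative entries, and we put $\Delta=b-1$ entrywise. Under the profile $b$, we let $Y=\lambda\,b\odot\xi+W$, where the $W_e$ are independent centered Gaussians of variance $b_e/N$. The punctured model given the mask is $b=\mathcal B/\varepsilon$, and the complete model is $b=1$.

Fix $X=(\sigma,u)$. Let $\mathbb T$ be the span of the tensors obtained from $U$ by changing one factor, let $\Pi$ be the orthogonal projection on $\mathbb T$, and let $a_e=\Pi1_e$. Then $u$ is a critical point with value $\sigma$ if and only if $\Pi Y=\sigma U$.

Let $\mathbb H=\bigoplus_\ell u_\ell^\perp$, and let $P_\ell$ be the projection on $u_\ell^\perp$. Define a symmetric operator $\Phi(Z)$ on $\mathbb H$ by
$$\langle h,\Phi(Z)h\rangle=2\sum_{|S|=2}Z(h_S,u).$$
This is the matrix of [1, 2] compressed to $\mathbb H$. Its diagonal blocks vanish, and $\Phi(Z)=0$ for $Z\in\mathbb T$. The Riemannian Hessian at a critical point is $\Phi(Y)-\sigma$.

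The covariance of $\Pi Y$ is $\Sigma/N$, where $\Sigma\alpha=\Pi(b\odot\alpha)$ for $\alpha\in\mathbb T$. Suppose $\Sigma$ is invertible. Under the conditional law $\mathbb P^X_b$ given $\Pi Y=\sigma U$, we can write
$$Y=b\odot(\lambda\xi+y)+W-b\odot\Sigma^{-1}\Pi W,\qquad y=\Sigma^{-1}\big(\sigma U-\lambda\Pi(b\odot\xi)\big).\tag{5}$$
Let $\varphi_b(X)$ be the density of $\Pi Y$ at $\sigma U$. For Borel weights $\psi\ge0$ supported where $\Sigma$ is invertible, the Kac–Rice formula [11] reads
$$\mathbb E\sum_{X\text{ critical}}\psi(X,Y)=\int\varphi_b(X)\,\mathbb E_b^X\big[|\det(\sigma-\Phi(Y))|\,\psi(X,Y)\big]\,dX.\tag{6}$$
Here $dX$ is Lebesgue measure times surface measure. Since $Y$ is finite-dimensional, (6) is an instance of the coarea formula.

Given $\kappa_0>0$, we call $X$ *central* if $|\sigma-\sigma_\infty|\le N^{-\kappa_0}$ and, for all $\ell$,
$$|\langle x_\ell,u_\ell\rangle-q_\ell|\le N^{-\kappa_0},\qquad\|u_\ell\|_\infty<N^{-1/2}\log N.$$
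All estimates below are uniform over central points, and $\kappa$ may depend on $\kappa_0$. At such points,
$$\|a_e\|^2\lesssim N^{1-d},\qquad\|\Phi(1_e)\|^2\lesssim N^{2-d},\qquad\text{while}\quad\varepsilon^{-1}\lesssim N^{d-2}.\tag{7}$$

A rank-one tensor is *flat* if its factors have entries $\tilde O(N^{-1/2})$. The value of $y$ for $b=1$ is
$$y^0=\sigma U-\lambda\Pi\xi=\sum_\ell u_1\otimes\dots\otimes\frac{u_\ell-q_\ell x_\ell}{z_\ell}\otimes\dots\otimes u_d+\text{error},\tag{8}$$
where the error is a combination of $d+1$ flat tensors with coefficients $O(N^{-\kappa_0})$. This follows from $\vartheta/q_\ell=q_\ell/z_\ell$ and $\sigma_\infty+(d-1)\vartheta=\sum1/z_\ell$.

### 2.3 First Remarks on the Mask

Fix an ordering of the entries. A *hybrid* profile equals $\mathcal B/\varepsilon$ on an initial segment and $1$ afterwards, except that the first entry after the segment may be $0$. Set
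$$\mathcal S_b(A)=\frac1N\sum_eb_e\Phi(1_e)A\Phi(1_e),\qquad\text{so that}\qquad\mathcal S_1(P_k)=\frac{n_k-1}N\sum_{\ell\ne k}P_\ell.$$

**Lemma 1.** *Fix $C_1$ and a central $X$. With probability at least $1-\exp(-\log^{C_1}N)$, all hybrid profiles satisfy the following, with powers of $\log N$ that depend on $C_1$.*

*(a) The sum of $b_e$ over the entries with two prescribed indices is $\tilde O(N^{d-2})$.*

*(b) $\Delta(w_1,\dots,w_d)\lesssim N^{d-7/6}$ whenever two of the $w_\ell$ have Euclidean norm at most $1$ and the others have sup norm at most $1$.*

*(c) $\|\Sigma-I\|\lesssim N^{-1/2}$ and $\|\mathcal S_b(P_k)-\mathcal S_1(P_k)\|\lesssim N^{-1/2}$.*

*(d) $\|y-y^0\|_\infty\lesssim N^{-(d+1)/2}$.*

*Proof.* We use Bernstein's inequality, scalar or matrix [12], with (7) and a union bound over the $O(N^d)$ hybrids. An entry set to $0$ changes each sum by no more than the bound on one summand. Claim (a) is immediate.

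For (b), a union bound over the $2^N$ sign vectors gives $\Delta(w)\lesssim N^{d-1/2}$ when all sup norms are at most $1$. Split the two Euclidean vectors into their entries below and above $N^{-1/3}$. The two small parts together contribute $\tilde O(N^{d-1/2-2/3})$. A large part has $\ell^1$ norm at most $N^{1/3}$, so by (a) the other terms are $\tilde O(N^{1/3+1/2+d-2})$.

In (c), we have $\Sigma-I=\sum\Delta_ea_ea_e^\top$. For both sums, the norms of the summands and the matrix variance are $\tilde O(1/N)$.

For (d), write $y-y^0=-\Sigma^{-1}r$ with $r=\sum_e\Delta_e(\lambda\xi+y^0)_ea_e$. An entry $r_f$ has variance $\tilde O(\varepsilon^{-1}N^{-d}\|a_f\|^2)=\tilde O(N^{-d-1})$ and summands $\tilde O(N^{-d/2-1})$. Hence $\|r\|_\infty\lesssim N^{-(d+1)/2}$ and $\|r\|\lesssim N^{-1/2}$. Finally,
$$|(\Sigma^{-1}r-r)_f|\le\|a_f\|\,\|\Sigma^{-1}-I\|\,\|r\|\lesssim N^{-(d+1)/2}.\qquad\square$$

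A profile satisfying (a)–(d) is called *regular* at $X$. For such a profile, any operator $A$ and any $\alpha\in\mathbb T$,
$$\sum_eb_e|\operatorname{tr}A\Phi(1_e)|^2\lesssim\|A\|_F^2,\qquad\|\Phi(b\odot\alpha)\|_F\lesssim\|\alpha\|.\tag{9}$$
The first bound follows from (a). The second follows from the first by Cauchy–Schwarz, since $\sum b_e\alpha_e^2=\langle\alpha,\Sigma\alpha\rangle$. For flat $Z$ and $Z'$, applying (b) to entrywise products of factors gives
$$\|\Phi(\Delta\odot Z)\|+\|\Pi(\Delta\odot Z)\|+|\langle\Delta\odot Z,Z'\rangle|\lesssim N^{-1/6}.\tag{10}$$

## 3 Random Matrix Analysis

In this section, $X$ is central and $b$ is a deterministic profile, regular at $X$.

### 3.1 The Resolvent

Let $\Phi_0=\Phi(W)$. By (9), the covariance of its entries has norm $v^2\lesssim1/N$, and by (c), $\|\mathcal S_b(I)\|=O(1)$. We use the following results of Bandeira, Boedihardjo and van Handel [13, Corollary 2.2, Lemma 2.4, Theorem 2.8]. They include Lehner's formula, and the equation for $G$ is from [14].

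**Lemma 2** ([13, 14]). *The free model $\Phi_{\rm free}$ of $\Phi_0$ has norm $\inf_{Z\succ0}\|Z^{-1}+\mathcal S_b(Z)\|$. Its matrix-valued Stieltjes transform $G(t)$, the partial trace of $(t-\Phi_{\rm free})^{-1}$, satisfies $G^{-1}=t-\mathcal S_b(G)$. For $r,\eta>0$,*
$$\mathbb P\big(\|\Phi_0\|>\|\Phi_{\rm free}\|+C\sqrt v\log^{3/4}N+Cvr\big)\le e^{-r^2},$$
$$\|\mathbb E(t+\mathrm i\eta-\Phi_0)^{-1}-G(t+\mathrm i\eta)\|\le Cv^2\eta^{-5}.$$

Put $D(t)=\sum z_\ell(t)P_\ell$ and $D=D(\sigma_\infty)$. Let $V$ have the $d$ orthonormal columns $P_\ell x_\ell/\|P_\ell x_\ell\|\in\mathbb H$, whose entries are $\tilde O(N^{-1/2})$.

**Proposition 1.** *There is $g>0$, depending only on $\lambda$ and the $c_\ell$, with the following property. For each deterministic $A$ and each $t\ge\sigma_\infty-2g$, w.o.p., $\|\Phi_0\|\le\sigma_\infty-3g$ and*
$$\operatorname{tr}A\big[(t-\Phi_0)^{-1}-D(t)\big]=O(N^{-\kappa}\|A\|_*).\tag{11}$$
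*Under $\mathbb P_b^X$, w.o.p., $\Phi(Y)\preceq\sigma-g$ and $R=(\sigma-\Phi(Y))^{-1}$ satisfies*
$$\operatorname{tr}A(R-D)=O\big(N^{-\kappa}\|A\|_*+\|V^\top AV\|\big).\tag{12}$$

*Proof. The noise.* Take $g$ such that $t_0=\sigma_\infty-4g>\sigma_s$, and let $\eta=N^{-1/7}$. By (3) and (c),
$$\|D(t)^{-1}+\mathcal S_b(D(t))-t\|\le\eta\qquad\text{for all }t\ge t_0.$$
Thus $\|\Phi_{\rm free}\|\le t_0+\eta$, which gives the bound on $\|\Phi_0\|$.

We claim that $D(t+2\eta)\prec G(t)\prec D(t-2\eta)$ for $t\ge\sigma_\infty-2g$. This holds for very large $t$, since $G(t)$ and $D(t)$ are both $t^{-1}+O(t^{-3})$. Wherever the weak inequalities hold, monotonicity of $\mathcal S_b$ gives
$$D(t-2\eta)^{-1}+\eta\preceq t-\mathcal S_b(G(t))\preceq D(t+2\eta)^{-1}-\eta,$$
so they are strict. The claim follows by continuity.

The quantity $\operatorname{tr}A(t+\mathrm i\eta-\Phi_0)^{-1}$ is a $v\eta^{-2}\|A\|_*$-Lipschitz function of standard Gaussians. By concentration and Lemma 2, it is w.o.p. within $O(\eta\|A\|_*)$ of $\operatorname{tr}AG(t+\mathrm i\eta)$. Removing $\mathrm i\eta$ costs the same amount, because $t$ is away from both spectra. This proves (11).

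*The conditioning.* The tensor $\alpha=\Sigma^{-1}\Pi W$ has covariance at most $2/N$ on $\mathbb T$. So, w.o.p., $N^{-1/12}\alpha$ is a sum of $d+1$ flat tensors. Since $\Phi(\alpha)=\Phi(y^0)=0$, equations (5), (9), (10) and property (d) give
$$\|\Phi(Y)-\Phi_0-\lambda\Phi(\xi)\|\lesssim N^{-1/12}.$$

*The spike.* We have $\lambda\Phi(\xi)=V\Theta V^\top$, where $\Theta_{\ell\ell}=0$ and $\Theta_{\ell k}=s_\ell s_k/\sqrt{z_\ell z_k}+o(1)$. The limit of $\operatorname{diag}(z)^{-1}-\Theta$ is congruent to $\operatorname{diag}(1+s_\ell^2)-ss^\top$, which is positive definite because $\chi<1$. For small $g$, positivity persists when $z$ is replaced by $z(t_1)$, where $t_1=\sigma_\infty-2g$. By (11), $[V^\top(t_1-\Phi_0)^{-1}V]^{-1}\succ\Theta$. This means $\Phi_0+V\Theta V^\top\prec t_1$, and proves the bound on $\Phi(Y)$.

With $R_0=(\sigma-\Phi_0)^{-1}$, Woodbury's identity gives
$$R=R_0+R_0V\Theta(I-V^\top R_0V\Theta)^{-1}V^\top R_0+O(N^{-\kappa})$$
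in operator norm, and the middle factor is bounded. Expand $A$ in singular vectors and apply (11) to each resulting bilinear form. Since $DV=V\operatorname{diag}(z)$, we obtain (12). $\square$

### 3.2 From Critical Points to the Estimator

Formula (6) counts critical points, so we must check that the conditioned point is the estimator. For $b=1$ this is a form of topological trivialization [15]. Applying the Sudakov–Fernique inequality after conditioning is in the spirit of [16].

**Proposition 2.** *If $\delta$ is small enough then, under $\mathbb P_b^X$, w.o.p., $u$ is the unique maximizer of $Y$ on $\mathcal C^\flat$.*

*Proof.* Write $u'=u+h$, so that $\langle u_\ell,h_\ell\rangle=-\|h_\ell\|^2/2$. Multilinear expansion, the identity $\Pi Y=\sigma U$ and Proposition 1 give
$$Y(u')\le\sigma-\frac g2\|h\|^2+C\|h\|^4+\sum_{|S|\ge3}|Y(h_S,u)|.\tag{13}$$

*Step 1: the profile $b=1$.* By (4), Sudakov–Fernique and concentration, $\|Y\|_{\rm inj}\le C$ w.o.p. Hence $Y(u')\le\sigma-g\|h\|^2/4$ for $\|h\|\le r_0$, where $r_0>0$ does not depend on $\delta$.

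For the other points, fix the scalars $\langle x_\ell,u'_\ell\rangle$ and $r_\ell=\langle u_\ell,u'_\ell\rangle$, and let $\varpi_\ell=\prod_{k\ne\ell}r_k$. By (4), two points with these scalars satisfy
$$\|(I-\Pi)(U'-U'')\|^2\le\sum_\ell(1-\varpi_\ell^2)\|u'_\ell-u''_\ell\|^2.$$
Sudakov–Fernique therefore bounds the expected maximum of $Y$ over such points by
$$\Psi=\langle\lambda\xi+y^0,U'\rangle+\sum_\ell\sqrt{c_\ell(1-\varpi_\ell^2)}\,\operatorname{dist}\big(u'_\ell,\operatorname{span}(x_\ell,u_\ell)\big).$$
This is a continuous function of $\sigma$ and the scalar products.

Suppose first that $\sigma=\sigma_\infty$ and $\langle x_\ell,u_\ell\rangle=\langle x_\ell,u'_\ell\rangle=q_\ell$. Write $r_\ell=q_\ell^2+s_\ell^2\gamma_\ell$ with $|\gamma_\ell|\le1$. By (8),
$$\Psi=\vartheta+\sum_\ell c_\ell z_\ell\Big[\gamma_\ell\varpi_\ell+\sqrt{(1-\gamma_\ell^2)(1-\varpi_\ell^2)}\Big]\le\sigma_\infty.$$
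Equality forces $\gamma_\ell=\varpi_\ell$ for all $\ell$. In that case, with $\Gamma=\sum_ks_k^2(1-\gamma_k)$,
$$1-\gamma_\ell\le\sum_{k\ne\ell}(1-r_k)=\Gamma-s_\ell^2(1-\gamma_\ell).$$
It follows that $\Gamma\le\chi\Gamma$, so $\Gamma=0$ and $u'=u$.

By compactness, for small $\delta$, $\Psi-\sigma$ is below a negative constant on $\mathcal C\cap\{\|h\|\ge r_0\}$. Discretizing the scalars and using concentration, we find $g'>0$ such that, w.o.p., $Y(u')\le\sigma-g'\|h\|^2$ on all of $\mathcal C$.

*Step 2: general $b$, $\|h\|\ge N^{-1/30}$.* The conditional covariance of $Y(u')$ and $Y(u'')$ is
$$\frac1N\Big[\langle b\odot U',U''\rangle-\big\langle\Pi(b\odot U'),\Sigma^{-1}\Pi(b\odot U'')\big\rangle\Big].$$
By (10) and (c), on $\mathcal C^\flat$ it differs from its value for $b=1$ by $\tilde O(N^{-7/6})$. By (10) and (d), the means differ by $\tilde O(N^{-1/6})$.

If two Gaussian vectors of length $n$ have equal means and their mean squared increments differ by at most $\theta$, their expected maxima differ by at most $\sqrt{\theta\log n}$ [17]. We apply this on an $N^{-C}$-net, for which $\log n\lesssim N$. The expected maximum over $\mathcal C^\flat\cap\{\|h\|\ge N^{-1/30}\}$ is then at most
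$$\sigma-g'N^{-1/15}+\tilde O(N^{-1/12}).$$
The variances are at most $2/N$, so the maximum is w.o.p. below $\sigma$.

*Step 3: general $b$, $0<\|h\|\le N^{-1/30}$.* Let $|S|=k\ge3$. For $\ell\in S$, take $w_\ell\in\{0,\pm1\}^{n_\ell}$, and let $m_1\le m_2\le m_3$ be the three largest support sizes. By (a) and (d), $Y(w_S,u)$ has variance $\tilde O(m_1m_2N^{k-3})$ and mean $\tilde O(m_1m_2N^{k/2-2})$. For a given $m_3$ there are at most $(2N+1)^{dm_3}$ choices of $w$. Thus, w.o.p., for all $w$,
$$|Y(w_S,u)|\le N^{1/100}\sqrt{m_1m_2m_3}\,N^{(k-3)/2}.$$
Now write $h_\ell=\int_0^{\|h_\ell\|_\infty}\operatorname{sign}(h_\ell)1_{\{|h_\ell|>t\}}\,dt$. We have $\|h_\ell\|_\infty\lesssim N^{-1/2}$ and
$$\int_0^{\|h_\ell\|_\infty}\#\{i:|h_{\ell,i}|>t\}^{1/2}\,dt\le\int_0^{\|h\|}\min\big(\sqrt N,\|h\|/t\big)\,dt\lesssim\|h\|.$$
Therefore $Y(h_S,u)\lesssim N^{1/100}\|h\|^3=o(\|h\|^2)$, and (13) concludes. $\square$

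We can now describe the density of the estimator. Set
$$F(H)=\sum_{\mu\in\operatorname{Sp}H}\log\max(|\sigma-\mu|,g/2),\qquad p_b(X)=\varphi_b(X)\,\mathbb E^X_be^{F(\Phi(Y))},$$
where eigenvalues are counted with multiplicity. Let $\hat{\mathbb P}$ be $\mathbb P_b^X$ reweighted by $e^{F(\Phi(Y))}$ and normalized.

**Lemma 3.** *An event that holds w.o.p. under $\mathbb P_b^X$ holds w.o.p. under $\hat{\mathbb P}$. On the set of central points at which $b$ is regular, the law of $X^\star$ under the profile $b$ lies between $(1-o(1))p_b\,dX$ and $p_b\,dX$. The lower bound still holds if we also require $u^\star$ to be a critical point with Hessian at most $-g$.*

*Proof.* The function $F$ is $2\sqrt N/g$-Lipschitz in Frobenius norm. Conditioning reduces covariances, so $F(\Phi(Y))$ is a $\tilde O(1)$-Lipschitz function of standard Gaussians. Hence $\mathbb Ee^{2F}\le e^{\tilde O(1)}(\mathbb Ee^F)^2$, and Cauchy–Schwarz gives the first claim.

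We have $|\det(\sigma-\Phi(Y))|\le e^{F(\Phi(Y))}$, with equality when $\Phi(Y)\preceq\sigma-g$. Central points are interior to $\mathcal C^\flat$, so (6) gives the upper bound. For the lower bound, restrict (6) to the events of Propositions 1 and 2. $\square$

### 3.3 The Complete Tensor

Introduce the rescaled coordinates
$$\bar x_{\ell,i}=\sqrt N x_{\ell,i},\qquad\bar u_{\ell,i}=\sqrt Nu_{\ell,i},\qquad\zeta_{\ell,i}=\frac{\bar u_{\ell,i}-q_\ell\bar x_{\ell,i}}{z_\ell}.$$
Let $\mu_j$ be the $j$-th standard Gaussian moment. A central point is *typical* if
$$\Big|\frac1{n_\ell}\sum_i\bar x_{\ell,i}^{\,k}\big(\zeta_{\ell,i}^{\,j}-\mu_j\big)\Big|\le N^{-\kappa_0}\qquad\text{for all }\ell\text{ and }j+k\le4.\tag{14}$$

**Proposition 3.** *For small enough $\kappa_0$, the set of typical points has $\nu$-measure $1-o(1)$.*

*Proof.* Let $b=1$ and $J_0=\sum_{\ell\ne k}c_\ell c_kz_\ell z_k$. By (3), the function
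$$L(t)=-\sum_\ell c_\ell\log z_\ell(t)+\frac12\sum_{\ell\ne k}c_\ell c_kz_\ell(t)z_k(t)$$
has derivative $\sum c_\ell z_\ell(t)$ and equals $\log t+O(1/t)$. Integrating (11), with $A=I/N$, from $\sigma$ up to a small power of $N$ gives
$$\frac1N\log\det(\sigma-\Phi_0)=L(\sigma_\infty)+O(N^{-\kappa})\quad\text{w.o.p.}$$
By interlacing and Proposition 1, the spike changes the log-determinant by $O(1)$. By (8), $\|y^0\|^2=1+J_0+O(N^{-\kappa})$. Since $\varphi_1=(N/2\pi)^{(N-d+1)/2}e^{-N\|y^0\|^2/2}$, we get
$$\frac1N\log p_1(X)\ge\frac12\log\frac N{2\pi e}-\sum_\ell c_\ell\log z_\ell-O(N^{-\kappa}).$$

The points that are central with exponent $1$ have volume $N^{O(1)}\prod_\ell(2\pi e\,z_\ell^2/N)^{n_\ell/2}$. Indeed, $s_\ell^2/n_\ell=z_\ell^2/N$, and the sup norm constraint removes a vanishing fraction because $q_\ell<1$. The exponential orders cancel, so Lemma 3 gives
$$\mathbb P\Big(\max_{\mathcal C}Y\ge\sigma_\infty-1/N\Big)\ge\exp(-N^{1-\kappa}).$$
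The maximum is $N^{-1/2}$-Lipschitz in the noise. By concentration, it is w.o.p. at least $\sigma_\infty-N^{-\kappa}$.

Conversely, (4) and Sudakov–Fernique bound the expected maximum at given alignments $q'$ by $\phi(q')$. By concentration and discretization, the maximum is w.o.p. at most $\phi(q')+N^{-1/3}$, simultaneously for all alignments allowed in $\mathcal C$. Since $q$ is a nondegenerate local maximum of $\phi$, the maximizer on $\mathcal C$ has value and alignments within $N^{-\kappa}$ of $\sigma_\infty$ and $q$.

This maximizer is almost surely unique, because the convex function $Y\mapsto\max_{\mathcal C}Y$ is differentiable almost everywhere. By rotational invariance, given the alignments, its component orthogonal to each $x_\ell$ has a uniform direction. Representing this direction as a normalized Gaussian vector shows that, with probability tending to one, the $\zeta_{\ell,i}$ are within $N^{-\kappa}$ of i.i.d. standard Gaussians. This gives (14) and the sup norm bound. In particular, the maximizer on $\mathcal C$ is then $u^\star$. $\square$

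We fix such a $\kappa_0$ from now on.

### 3.4 Influence of One Entry

Fix $e=(i_1,\dots,i_d)$ and write $\bar x_\ell,\bar u_\ell,\zeta_\ell$ for the coordinates of index $i_\ell$. Let
$$\bar\lambda=\lambda\prod_\ell\bar x_\ell,\qquad\pi_\ell=\prod_{j\ne\ell}\bar u_j,\qquad\pi_{\ell k}=\prod_{j\ne\ell,k}\bar u_j\quad(\ell\ne k),\qquad\pi_{\ell\ell}=0.$$
The matrix $J=(\pi_{\ell k}z_k)$ is the Jacobian of $\zeta\mapsto\pi=(\pi_\ell)_\ell$. Define
$$f(\omega)=\exp\Big(\omega\langle\zeta,\pi\rangle-\frac{\omega^2}2\|\pi\|^2\Big)\det(I_d-\omega J)=\sum_{j\ge0}f_j\omega^j.$$
The polynomial in (2) is $K_e=\bar\lambda f_1+f_2$, that is,
$$K_e=\bar\lambda\langle\zeta,\pi\rangle+\frac12\langle\zeta,\pi\rangle^2-\frac12\|\pi\|^2-\sum_{\ell<k}z_\ell z_k\pi_{\ell k}^2.\tag{15}$$
We also need $K'_e=\bar\lambda^2f_2+3\bar\lambda f_3+3f_4$. Both are $\tilde O(1)$ on $\mathcal C^\flat$.

If $\zeta$ is standard Gaussian, then $\mathbb Ef_j=0$ for $j\ge1$. To see this, multiply the field $\pi$ by a smooth cutoff. For small $\omega$, the map $\zeta\mapsto\zeta-\omega\pi$ is then a diffeomorphism, and a change of variables gives $\mathbb Ef(\omega)=1$. Each $f_j$ is a polynomial in $\zeta$, the field and its Jacobian, so dominated convergence removes the cutoff.

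The polynomials $K'_e$ and $K_e^2$ have degree at most $4$ in each mode, and averages of monomials over $e$ factorize. At typical points, (14) therefore gives
$$\frac1{n_1\cdots n_d}\sum_eK'_e=O(N^{-\kappa}),\qquad\frac1{n_1\cdots n_d}\sum_eK_e^2=\mathbb E[K^2]+O(N^{-\kappa}).\tag{16}$$
Here $\mathbb E[K^2]$ is computed from (15) with $e$ uniform, $\zeta$ an independent standard Gaussian vector and $\bar u_\ell=q_\ell\bar x_\ell+z_\ell\zeta_\ell$.

**Proposition 4.** *Let $\rho=N^{1-d}$ and suppose $b_e=0$. There are numbers $\tilde K=K_e+O(N^{-\kappa})$ and $\tilde K'=K'_e+O(N^{-\kappa})$, not depending on $t$, such that for $t\in\{0,1,1/\varepsilon\}$,*
$$\frac{p_{b+t1_e}(X)}{p_b(X)}=1+t\rho\tilde K+(t\rho)^2\tilde K'+\tilde O\big((t\rho)^3\big).$$

*Proof.* Passing from $b$ to $b+t1_e$ adds $N^{d/2-1}\omega1_e$ to $Y$. Here $\omega$ is an independent Gaussian variable with mean $\bar\lambda\theta$ and variance $\theta=t\rho\lesssim1/N$. Given $\omega$, the old tensor must satisfy $\Pi Y=\sigma U-N^{d/2-1}\omega a_e$. By Gaussian regression, as in (5), the ratio equals $\mathbb E\,r(\omega)$, where
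$$r(\omega)=\exp\Big(\omega N^{d/2}y_e-\frac{\omega^2}2N^{d-1}\langle a_e,\Sigma^{-1}a_e\rangle\Big)\,\hat{\mathbb E}\,e^{F(\Phi(Y)+\omega A)-F(\Phi(Y))}$$
and
$$A=A'+A'',\qquad A'=N^{d/2-1}\Phi(1_e),\qquad A''=-N^{d/2-1}\Phi(b\odot\Sigma^{-1}a_e).$$

By (8) and (d), $N^{d/2}y_e=\langle\zeta,\pi\rangle+O(N^{-\kappa})$. By (c) and the identity $\|a_e\|^2=N^{1-d}\|\pi\|^2-(d-1)U_e^2$,
$$N^{d-1}\langle a_e,\Sigma^{-1}a_e\rangle=\|\pi\|^2+O(N^{-\kappa}).$$

The operator $A'$ is the matrix $(\pi_{\ell k})$, placed on the coordinates $i_1,\dots,i_d$ and compressed to $\mathbb H$. By (9), $\|A''\|_F\lesssim N^{-1/2}$. Hence $\|A'\|_*+\|A''\|_*\lesssim1$. Since $F$ is $2/g$-Lipschitz in nuclear norm, $r(\omega)\le\exp(\tilde O(|\omega|))$. The range $|\omega|>N^{-1/4}$ thus contributes at most $\exp(-N^\kappa)$.

For $|\omega|\le N^{-1/4}$, on the event of Proposition 1,
$$e^{F(\Phi(Y)+\omega A)-F(\Phi(Y))}=\det(I-\omega RA).$$
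We claim that, w.o.p.,
$$\operatorname{tr}\big[(RA)^j\big]=\operatorname{tr}J^j+O(N^{-\kappa}),\qquad1\le j\le5.$$
Indeed, by (12) and the bounds on the entries of $u$ and $V$, the submatrix of $R$ on $i_1,\dots,i_d$ is $\operatorname{diag}(z)+O(N^{-\kappa})$. This treats the term containing only $A'$. For $j\ge2$, a term containing $A''$ is $\tilde O(N^{-1/2})$: bound that factor in operator norm and another factor in nuclear norm. For $j=1$, we have $\operatorname{tr}DA''=0$ because the diagonal blocks of $A''$ vanish, so (12) gives $\operatorname{tr}RA''=O(N^{-\kappa})$.

By Lemma 3, these events also hold w.o.p. under $\hat{\mathbb P}$. The $j$-th coefficient of $\det(I-\omega RA)$ is a polynomial in the first $j$ traces and is bounded by $\|RA\|_*^j/j!$. Therefore
$$r(\omega)=1+\sum_{j=1}^5\tilde f_j\omega^j+\tilde O(\omega^6)+O(e^{-N^\kappa}),$$
where $\tilde f_j=f_j+O(N^{-\kappa})$ does not depend on $\omega$ or $t$. Up to $\tilde O(\theta^3)$, the first six moments of $\omega$ are
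$$\bar\lambda\theta,\qquad\theta+\bar\lambda^2\theta^2,\qquad3\bar\lambda\theta^2,\qquad3\theta^2,\qquad0,\qquad0.$$
Taking the expectation concludes. $\square$

## 4 Dependence on the Mask

### 4.1 The Mask Given the Estimate

**Theorem 1.** *Assume (1). Draw $X'$ from $\nu$ and, given $X'$, draw independent Bernoulli variables $\mathcal B'_e$ with parameters $\varepsilon+(1-\varepsilon)N^{1-d}K_e(X')$. Then*
$$d_{\rm TV}\big((\mathcal B,X^\star),(\mathcal B',X')\big)\to0.$$
*Moreover, with probability tending to one, $u^\star$ is a nondegenerate local maximum of $Y$ on the product of spheres.*

*Proof.* We repeatedly use
$$\rho/\varepsilon\lesssim1/N,\qquad N^d\rho^2/\varepsilon\lesssim1.\tag{17}$$
The first bound shows that the parameters lie in $[0,1]$ for large $N$.

Fix a typical $X$ and let $\Delta=\mathcal B/\varepsilon-1$. The law $\mathbb Q_X$ of $\mathcal B'$ given $X'=X$ has density
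$$\Lambda_X=\prod_e(1+\rho K_e\Delta_e)$$
with respect to the law $\mathbb P_{\mathcal B}$ of the mask. By (17), $\mathbb E\Lambda_X^2\le\exp(\log^CN)$. Take $C_1>C$ in Lemma 1. By Cauchy–Schwarz, all hybrids are regular at $X$ with $\mathbb Q_X$-probability $1-o(1)$.

Let $b^e$ be the hybrid equal to $\mathcal B/\varepsilon$ before $e$, to $0$ at $e$ and to $1$ after $e$. Telescoping gives
$$\log\frac{p_{\mathcal B/\varepsilon}(X)}{p_1(X)\Lambda_X}=\sum_e\left[\log\frac{p_{b^e+(1+\Delta_e)1_e}(X)}{p_{b^e+1_e}(X)}-\log(1+\rho K_e\Delta_e)\right].$$
By Proposition 4, the first logarithm in the bracket equals
$$\rho\tilde K\Delta_e+\rho^2\big(\tilde K'-\tfrac12\tilde K^2\big)(\Delta_e^2+2\Delta_e)+\tilde O\big(\rho^3(1+|\Delta_e|^3)\big).$$
The bracket is thus
$$\rho\,\eta_e\Delta_e+\rho^2K'_e\Delta_e^2+O(N^{-\kappa}\rho^2\Delta_e^2)+\tilde O\big(\rho^3(1+|\Delta_e|^3)\big),$$
where $\eta_e=O(N^{-\kappa})$ depends only on the entries before $e$. We set $\eta_e=0$ when $b^e$ is not regular.

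Under $\mathbb Q_X$, the $\Delta_e$ are independent and
$$\mathbb E\Delta_e\lesssim\frac\rho\varepsilon,\qquad\mathbb E\Delta_e^2=\frac{1-\varepsilon}\varepsilon+\tilde O\Big(\frac\rho{\varepsilon^2}\Big),\qquad\mathbb E|\Delta_e|^j\le C\varepsilon^{1-j}\quad(2\le j\le4).$$
Summing over $e$ and using (17), we obtain the following.

- The sum $\rho\sum\eta_e\Delta_e$ is a drift $O(N^{-\kappa})$ plus a martingale of variance $O(N^{-\kappa})$.
- The sum $\rho^2\sum K'_e\Delta_e^2$ has mean $O(N^{-\kappa})$ by (16), and variance $\tilde O(N^{-2})$.
- The remaining terms have total expected absolute value $O(N^{-\kappa})$.

Hence $p_{\mathcal B/\varepsilon}(X)=(1+o(1))\Lambda_Xp_1(X)$ with $\mathbb Q_X$-probability $1-o(1)$, uniformly over typical $X$.

Let $\mathcal G$ be the set of pairs $(\mathcal B,X)$ such that $X$ is typical, $\mathcal B/\varepsilon$ is regular at $X$, and this estimate holds. By Proposition 3, $(\mathcal B',X')\in\mathcal G$ with probability $1-o(1)$. On $\mathcal G$, the two bounds of Lemma 3 give
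$$\operatorname{Law}(\mathcal B,X^\star)\ge(1-o(1))\,\Lambda_X\,p_1(X)\,\mathbb P_{\mathcal B}\otimes dX\ge(1-o(1))\operatorname{Law}(\mathcal B',X').$$
Both laws have mass one, so their distance vanishes. The last claim follows from the last sentence of Lemma 3. $\square$

**Remark 1.** By Proposition 3, $\sigma^\star\to\sigma_\infty$ and $\langle x_\ell,u^\star_\ell\rangle\to q_\ell$ in probability. These are the limits predicted in [1], whose singular value is $\sqrt\varepsilon\,\sigma^\star$.

**Remark 2.** Theorem 1 averages over the noise. Given $\mathcal T$, the estimate is a function of the mask, and we make no independence claim.

### 4.2 Independence vs. Cost Trade-Off

**Theorem 2.** *Assume (1) and let*
$$\tau^2=(1-\varepsilon)\,\frac{N^2}M\,(c_1\cdots c_d)^2\,\mathbb E[K^2].$$
*Then*
$$d_{\rm TV}\big(\operatorname{Law}(\mathcal B,X^\star),\ \operatorname{Law}(\mathcal B)\otimes\operatorname{Law}(X^\star)\big)=\operatorname{erf}\Big(\frac\tau{\sqrt8}\Big)+o(1).$$
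*The factor $\mathbb E[K^2]$ is $\tilde O(1)$ and bounded away from zero. If $\|x_\ell\|_4^4=O(1/N)$ for all $\ell$, it is bounded, and the distance vanishes if and only if $(1-\varepsilon)N^2/M\to0$.*

*Proof.* The polynomial $K$ has degree at most $2$ in each mode, which gives both upper bounds. Its coefficient on the Hermite polynomial $\prod_\ell(\zeta_\ell^2-1)$ is $\frac12(\sum_\ell\prod_{k\ne\ell}z_k)^2>0$, which gives the lower bound.

By Theorem 1, it suffices to evaluate $d_{\rm TV}(\mathbb Q_X,\mathbb P_{\mathcal B})=\mathbb E(1-\Lambda_X)_+$ along any sequence of typical points. We may assume that $\tau$ converges in $[0,\infty]$. Under $\mathbb P_{\mathcal B}$, the statistic
$$T=\rho\sum_eK_e\Delta_e$$
is centered, has summands $\tilde O(1/N)$, and has variance $\tau^2(1+o(1))$ by (16).

If the limit of $\tau$ is finite, then $\log\Lambda_X=T-\tau^2/2+o_{\mathbb P}(1)$ and $T$ is asymptotically Gaussian. The distance is then $\mathbb E(1-e^{\tau Z-\tau^2/2})_++o(1)$ for a standard Gaussian $Z$, which is the stated formula.

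If $\tau\to\infty$, then under $\mathbb Q_X$ the statistic $T$ has mean $\tau^2(1+o(1))$ and variance $O(\tau^2)$. By Chebyshev's inequality, the distance tends to $1$. $\square$

In the setting of [1], where $\varepsilon$ is fixed and $d\ge3$, we have $\tau^2\lesssim N^{2-d}$. No test can then link the estimate to its mask, even with knowledge of the signal. When $M\ll N^2$ within the range (1), comparing $T$ with $\tau^2/2$ recognizes the mask with vanishing error.

A matrix with fixed $\varepsilon<1$ lies exactly at the transition. For $n_1=n_2$ and signals with entries $\pm n_1^{-1/2}$, expanding (15) in Hermite polynomials gives
$$\tau^2=\frac{1-\varepsilon}\varepsilon\Big(4\lambda^2+12+\frac6{\lambda^2}+\frac3{4\lambda^4}\Big).$$

Finally, in the following cases both theorems apply to the best rank-one approximation itself.

**Proposition 5.** *Assume (1). Suppose either that $d=2$, or that $d\ge3$, $\varepsilon N\ge\log^5N$ and $\lambda$ exceeds a constant depending on the $c_\ell$. With probability tending to one, $\sigma^\star U^\star$ is the unique best rank-one approximation of $Y$.*

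*Proof.* For $d=2$, a nondegenerate local maximum is the top singular pair.

Let $d\ge3$. By [7, Theorem 1.1 and Corollary 1.6], a tensor with independent centered entries, Gaussian or bounded, has expected injective norm at most $C_d(\alpha_1+\alpha_2\log^2N)$. Here $\alpha_1^2$ is the largest sum of variances along a fiber, and $\alpha_2$ bounds the standard deviations or the entries, respectively. Apply this to $\Delta\odot\xi$, and to $W$ given the mask together with Gaussian concentration. With probability tending to one, $\|Y-\lambda\xi\|_{\rm inj}\le C$, where $C$ does not depend on $\lambda$.

Moreover, $\|\lambda\xi-\sigma^\star U^\star\|^2\to\lambda^2-\vartheta^2+(\sigma_\infty-\vartheta)^2$. This stays bounded as $\lambda\to\infty$ because $z_\ell\le1/\vartheta$. So $Z=Y-\sigma^\star U^\star$ has $\|Z\|_{\rm inj}\le C'$, and $\Pi Z=0$ at $u^\star$. For unit vectors $u'_\ell$ and $t=\max_\ell\|P_\ell u'_\ell\|$,
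$$|Y(u')|\le\sigma^\star\sqrt{1-t^2}+2^dC't^2.$$
This is less than $\sigma^\star$ for all $t>0$ once $\sigma^\star>2^{d+1}C'$. $\square$

## 5 Conclusion and Perspectives

Given the rank-one estimate, the mask is asymptotically a product measure whose entries are biased by the explicit amounts (2). These biases become detectable when the number of stored entries falls to order $N^2$, whatever the order of the tensor. The limiting alignments are the same on both sides of this transition. Independence from the mask is therefore a strictly stronger property than the $\sqrt\varepsilon$ law of [1].

Our proofs do not cover localized signals or $M$ polynomially smaller than $N^2$. For $d\ge3$, they identify the informative point with the global optimum only under the conditions of Proposition 5. The most interesting remaining case is the global optimum below the threshold, where many local maxima compete. There, the influence of one entry would also have to account for which maximum wins.
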